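\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{\bf Remark}
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]

\newcommand{\Real}{\mathbb R}
\newcommand{\Tran}{\mathrm T}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}
\title{Prediction-Free Safety-Critical Control Using Barrier Gradient Flows: A Sharp Dimension-Free Threshold for Strict Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a safety filter that replaces the control barrier function (CBF) program by the gradient flow of its logarithmic barrier objective, with gain $\gamma$ and barrier parameter $c$. The filter needs no prediction term, Hessian, or projection. The standing assumptions are a compact safe set, locally Lipschitz data, a strongly convex objective, and strictly feasible affine constraints. It is proven that the flow can lose strict feasibility only if an external signal makes the feasible set retreat by at least $\sqrt{8\gamma\delta/c}$ over time lags $\delta$, in a logarithmic average. The constant is attained, and it does not depend on the dimension, the number of constraints, or the angles between them. Hence the closed loop is safe for all gains and all strictly feasible initial inputs when the signal is H\"older with exponent above $1/2$. Explicit gain conditions cover $1/2$-H\"older and Brownian signals on which the feasible set depends in a Lipschitz way. Three further results hold when the signal and the feasible sets are bounded. For H\"older signals below the threshold, exponentially growing gains give exponential convergence to the exact CBF solution. For $1/2$-H\"older signals meeting the gain condition, one explicit gradient step per sample is safe if the sampling period is small enough. For smooth data, the prediction-correction gradient law stays safe under any locally square-integrable velocity error, whereas the Newton law can fail under an arbitrarily small one.
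\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{utonomous} systems have to respect constraints that change with their state and with their environment. The control barrier function (CBF) method expresses these constraints as inequalities that are affine in the input, and selects the input by a convex program \cite{ames}. The program has to be solved again whenever the state moves. Explicit formulas and finite-step algorithms reduce this cost for suitably structured programs \cite{mestres,autenrieb}.

\par Another option is to let the input follow a differential equation that tracks the optimizer. Fazlyab \emph{et al.} \cite{fazlyab} combined a Newton correction of the logarithmic barrier objective with a prediction term. With exact prediction, their flow stays in the domain of the barrier and converges exponentially to its minimizer. Wang \emph{et al.} \cite{wang} brought this approach to CBF programs and added a gradient-based law. They proved exponential convergence to the barrier minimizer \cite[Thm.~III.1]{wang}. Their safety result \cite[Thm.~III.2]{wang} requires that the convergence rate exceed the CBF rate $\alpha$ and that the initial residual be small relative to the CBF value. Both of their laws use the time derivative of the data and an inverse Hessian. They pose the removal of the inverse, with safety and convergence retained, as a problem for future work. More recently, Di Gregorio \emph{et al.} \cite{digregorio1,digregorio2} certified general optimization flows by singular perturbations. Their result needs a tightened CBF constraint, a continuously differentiable solution map, and a sufficiently fast flow.

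\par This paper asks when the gradient correction alone is safe. For one scalar constraint $y\le b(t)$ and no objective, the correction reads $\dot y=(\gamma/c)/(y-b(t))$. With $\gamma/c=2$ this is the Loewner equation on the real line. Following Marshall and Rohde \cite{marshall}, Lind \cite{lind} showed that $b$ cannot catch $y$ if its $1/2$-H\"older seminorm is below $4$, and that $4$ is sharp. Local refinements in logarithmic time are given in \cite{zhang}. For Brownian motion repelled by the walls of a fixed polyhedron, L\'epingle \cite{lepingle} determined when the boundary is reached. These results do not cover a CBF program, whose normals rotate with the state and may be linearly dependent. Nor can the scalar result be applied to each constraint separately, because at an acute corner the repulsion from one constraint pushes the input toward another.

\par It is shown here that the scalar constant nevertheless holds for every such program. The results assume a compact safe set, locally Lipschitz data, strong convexity, and strict feasibility. The contributions are the following.
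\begin{enumerate}
\item The gradient correction is safe whenever a retreat index of the feasible set stays below $\sqrt{8\gamma/c}$, and it can break down at equality. The index vanishes for signals with locally bounded derivative. In that case the prediction term, the inverse Hessian, the gain condition, and the initial residual condition of \cite{wang} are all removed. No tightening, time-scale separation, or differentiability of the solution map is needed.
\item For bounded H\"older signals and bounded feasible sets, the distance to the exact CBF solution is estimated. Below the threshold, it decays at any prescribed exponential rate if $\gamma$ and $c$ grow exponentially with a fixed ratio.
\item Under the same boundedness, the explicit sampled law is safe on the infinite horizon for small sampling periods and $1/2$-H\"older signals meeting the gain condition. For smooth data, the gradient law of \cite{wang} is safe for all gains under locally square-integrable velocity errors.
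\end{enumerate}

\par \emph{Notations.} The Euclidean norm is $\norm{\cdot}$, and $\norm{z}_H^2=z^\Tran Hz$. An outer normal of a convex set $\Omega$ at $y$ is a vector $\nu\ne0$ with $\nu^\Tran(z-y)\le0$ for all $z\in\Omega$. The letter $C$ denotes positive constants that may change between lines.

\section{Problem Formulation}
Consider the control affine system
\begin{equation}
\dot x=f(x,\vartheta)+g(x,\vartheta)u,\quad t\ge t_0, \label{plant}
\end{equation}
with state $x\in\Real^n$. The external signal $\vartheta(t)$ is continuous and takes values in a closed set $\mathcal V\subset\Real^d$. Its current value is measured, but it need not have a derivative. The safe set is $\mathcal C=\{x\,|\,h_j(x)\ge0,\ j=1,\dots,J\}$, with continuously differentiable $h_j$. Write $\theta=(x,\vartheta)$ and $\Theta=\mathcal C\times\mathcal V$.

\subsection{CBF Method}
The decision vector $y\in\Real^m$ consists of $u$ and possibly some relaxation variables. The CBF program is
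\begin{gather}
y^*(\theta)=\arg\min_{y\in\Omega(\theta)}f_0(y,\theta), \label{program}\\
\Omega(\theta)=\{y\,|\,s_i(y,\theta)\ge0,\ i=1,\dots,p\},\nonumber
\end{gather}
with slacks $s_i(y,\theta)=b_i(\theta)-a_i(\theta)^\Tran y$. The first $J$ slacks are
\begin{equation}
s_j=\nabla h_j^\Tran(f+gu)+\alpha h_j,\quad \alpha>0. \label{cbf}
\end{equation}
The others may describe input limits or relaxed control Lyapunov inequalities. A point is strictly feasible if all its slacks are positive.

\begin{assumption}[\bf Regularity and Strict Feasibility]\label{a1}
The maps $f,g,a_i,b_i,\nabla_yf_0$ are locally Lipschitz, and $f_0(\cdot,\theta)$ is $q$-strongly convex with $q>0$. The set $\mathcal C$ is compact, and $\Omega(\theta)$ has a strictly feasible point for every $\theta\in\Theta$.
\end{assumption}

\par Under this assumption the strictly feasible points form the interior of $\Omega(\theta)$. The next assumption is not needed for the safety threshold.

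\begin{assumption}[\bf Boundedness]\label{a2}
The set $\mathcal V$ is compact, and $\norm y\le R_0$ for all $y\in\Omega(\theta)$ and $\theta\in\Theta$.
\end{assumption}

\subsection{Logarithmic Barrier and Retreat of the Feasible Set}
For $c>0$, the barrier objective and its gradient are
\begin{gather*}
f_u=f_0-\frac1c\sum_{i=1}^p\log s_i,\\
\nabla_yf_u=\nabla_yf_0+\frac Gc,\quad G=\sum_{i=1}^p\frac{a_i}{s_i}.
\end{gather*}
The motion of the feasible set is measured by the excess
\begin{equation*}
\ex_R(\theta,\theta')=\sup\{\operatorname{dist}(z,\Omega(\theta'))\,|\,z\in\Omega(\theta),\ \norm z\le R\},
\end{equation*}
where an empty supremum is zero. It is upper semicontinuous in $\theta$, so the integral below is defined.

\begin{definition}[Retreat Index]
For $T>t_0$, let $\mathcal E_{x,R}(\delta)=\ex_R\big((x,\vartheta(T-\delta)),(x,\vartheta(T))\big)$ and
\begin{equation}
\kappa(T)=\sup_{\substack{x\in\mathcal C\\R>0}}\ \liminf_{\epsilon\downarrow0}\frac1{\log(1/\epsilon)}\int_\epsilon^{T-t_0}\frac{\mathcal E_{x,R}(\delta)}{\sqrt\delta}\,\frac{d\delta}\delta. \label{index}
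\end{equation}
\end{definition}

\par The index depends on the constraints and on $\vartheta$, but not on the controller. Expansion of the feasible set does not contribute to it. Some statements use a constant $L$ such that
\begin{equation}
\ex_R\big((x,\vartheta),(x,\vartheta')\big)\le L\norm{\vartheta-\vartheta'} \label{lip}
\end{equation}
for all $x\in\mathcal C$, $\vartheta,\vartheta'\in\mathcal V$ and $R>0$. Such an $L$ exists under Assumptions \ref{a1} and \ref{a2}, by Lemma \ref{l1} in the Appendix.

\section{Main Results}
\subsection{Prediction-Free Safe Controller Design}
The controller is
\begin{equation}
\dot y=-\gamma\nabla_yf_u+v=-\gamma\nabla_yf_0-\mu G+v,\quad \mu\triangleq\frac\gamma c, \label{law}
\end{equation}
where $\gamma(t)$ and $c(t)$ are positive and continuous. The term $v(t)$ is measurable and locally bounded. It may represent a saturated predictor or a numerical error, and $v=0$ is allowed.

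\begin{definition}[Safety and Breakdown]
An initial condition is admissible if $x(t_0)\in\mathcal C$ and $y(t_0)$ is strictly feasible. Let $[t_0,T)$ be the maximal interval on which the closed-loop solution exists with $y$ strictly feasible. A finite $T$ is a breakdown time. The closed loop is safe if $T=\infty$ for every admissible initial condition.
\end{definition}

\par By \eqref{cbf}, $\dot h_j+\alpha h_j>0$ on $[t_0,T)$, so $x(t)\in\mathcal C$ there. A safe closed loop therefore satisfies all state and input constraints for all time.

\par The first result bounds the error $E(t)=\norm{y(t)-y^*(\theta(t))}$ relative to the exact solution of \eqref{program}. All proofs are in the Appendix.

\begin{theorem}\label{t_conv}
Let Assumptions \ref{a1} and \ref{a2} hold, $\norm v\le\bar v$, and $\norm{\vartheta(t)-\vartheta(t')}\le M|t-t'|^\beta$ for all $t,t'$, where $\beta\in(0,1]$. From any admissible initial condition, the following hold on $[t_0,T)$.
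\begin{enumerate}
\item For constant gains,
\begin{equation}
E(t)\le e^{-q\gamma(t-t_0)}E(t_0)+C\big(\gamma^{-\beta/2}+c^{-1/2}\big), \label{conv}
\end{equation}
where $C$ is independent of $\gamma$, $c$ and the initial condition.
\item For $\gamma=\gamma_0e^{r(t-t_0)}$ and $c=c_0e^{r(t-t_0)}$ with $r>0$, there is a constant $C'$ such that
\begin{equation*}
E(t)\le C'e^{-\beta r(t-t_0)/2}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}[Choosing the Gains]
The safety condition below involves only $\gamma/c$. Increasing both gains with a fixed ratio thus improves the accuracy without changing that condition. A growing $c$ is also used in \cite{fazlyab,wang}. Here $\gamma$ grows as well, which compensates for the missing prediction. With constant gains, \eqref{conv} gives convergence to a neighborhood only.
\end{remark}

\subsection{Safety and Robustness Analysis}
It remains to decide when $T=\infty$. The following is the main result.

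\begin{theorem}\label{t_safe}
Let Assumption \ref{a1} hold. Every breakdown time $T$ of \eqref{plant}, \eqref{law} satisfies
\begin{equation}
\kappa(T)\ge\sqrt{8\gamma(T)/c(T)}. \label{threshold}
\end{equation}
Hence the closed loop is safe if $\kappa(t)^2<8\gamma(t)/c(t)$ for all $t>t_0$.
\end{theorem}

\begin{corollary}\label{c_signals}
Let Assumption \ref{a1} hold.
\begin{enumerate}
\item Suppose $\norm{\vartheta(t)-\vartheta(t-\delta)}=o(\sqrt\delta)$ as $\delta\downarrow0$ for each $t>t_0$. Then the closed loop is safe for all gains. This covers locally H\"older signals with exponent above $1/2$, and locally absolutely continuous signals with $\dot\vartheta\in L^2_{\rm loc}$.
\item Suppose \eqref{lip} holds and, for each $t>t_0$,
\begin{equation*}
\limsup_{\delta\downarrow0}\delta^{-1/2}\norm{\vartheta(t)-\vartheta(t-\delta)}\le M.
\end{equation*}
Then the closed loop is safe if $\gamma/c>L^2M^2/8$ at all times.
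\item Suppose \eqref{lip} holds and $\vartheta=\Psi(W)$, where $W$ is a standard Brownian motion in $\Real^k$ and $\Psi:\Real^k\to\mathcal V$ is $M$-Lipschitz. Then the closed loop is almost surely safe if $\gamma/c>(1+k/4)L^2M^2$ at all times. The null set does not depend on the initial condition or on $v$.
\end{enumerate}
\end{corollary}

\par The constant in the Brownian case is not claimed to be optimal. The constants in \eqref{threshold} and in the second case are optimal, as the next theorem shows. Call the signal \emph{matched} if $y=u$, $\mathcal V=\Real^m$, and
\begin{gather*}
\dot x=f(x)+g(x)(u+\vartheta),\\
s_i=b_i(x)-a_i(x)^\Tran(u+\vartheta).
\end{gather*}
A matched signal translates the feasible set, so \eqref{lip} holds with $L=1$.

\begin{theorem}\label{t_sharp}
Let Assumption \ref{a1} hold with a matched signal, constant gains and $v=0$. Fix $\vartheta(t_0)$ and an admissible initial condition. Suppose that exactly one constraint is active at some point of $\Omega(\theta(t_0))$. Then there is a $1/2$-H\"older signal with this initial value that causes a breakdown at some time $T$, with $\norm{\dot y(t)}\to\infty$ as $t\uparrow T$ and
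\begin{equation*}
\kappa(T)=\lim_{\delta\downarrow0}\frac{\norm{\vartheta(T)-\vartheta(T-\delta)}}{\sqrt\delta}=\sqrt{8\gamma/c}.
\end{equation*}
The signal is locally Lipschitz away from $T$.
\end{theorem}

\par A breakdown means that the controller ceases to be defined. It does not mean that $x$ has already left $\mathcal C$.

\par The threshold is not specific to polyhedra. This matters for robust CBF conditions that lead to second-order cone constraints.

\begin{corollary}\label{c_sc}
Keep the conditions of Assumption \ref{a1} on $f,g,f_0$ and $\mathcal C$. Let $\Omega(\theta)$ be closed convex sets on which the slacks \eqref{cbf} are nonnegative, and let $G(\cdot,\theta)$ be the gradient of a $p$-self-concordant barrier of $\Omega(\theta)$. Assume the following.
\begin{enumerate}
\item The graph of $\Omega$ is closed, and $\operatorname{int}\Omega(\theta)\ne\emptyset$ on $\Theta$.
\item The set $\{(y,\theta)\,|\,y\in\operatorname{int}\Omega(\theta)\}$ is open, and $G$ is locally Lipschitz on it.
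\item For each $R$ and each compact subset of $\Theta$, there is $C$ with $\ex_R(\theta,\theta')\le C\norm{\theta-\theta'}$ on that subset.
\end{enumerate}
Then Theorem \ref{t_safe} and Corollary \ref{c_signals} hold with the same constants, where strictly feasible means interior.
\end{corollary}

\par When a velocity estimate is available, the gradient law of \cite{wang} can be used instead. With $\sigma=\nabla_yf_u$, $H=\nabla_{yy}f_u$ and velocity error $e(t)$, it reads
\begin{equation}
\dot y=-\gamma\sigma-H^{-1}\nabla_{y\theta}f_u\,(\dot\theta-e). \label{pc}
\end{equation}
The robustness results of \cite{fazlyab,wang} assume a bound on $\nabla_{y\theta}f_u\,e$. A bound on $e$ does not supply one a priori, since $\nabla_{y\theta}f_u$ is generally unbounded near the boundary. The next theorem assumes a bound on $e$ only.

\begin{theorem}\label{t_robust}
Let Assumptions \ref{a1} and \ref{a2} hold, let $a_i,b_i,\nabla_yf_0$ have locally Lipschitz derivatives, and let $\vartheta$ be locally absolutely continuous. For all constant $\gamma,c>0$ and all $e\in L^2_{\rm loc}$, the closed loop \eqref{plant}, \eqref{pc} is safe. For every $\eta\in(0,1)$ and almost every $t$,
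\begin{equation}
\frac d{dt}\norm\sigma^2\le-2(1-\eta)q\gamma\norm\sigma^2+\frac{C\norm e^2}{\eta\gamma}\big(1+\norm\sigma^2\big), \label{robust}
\end{equation}
where $C$ depends on $c$ but not on $\gamma$, $\eta$ or $e$.
\end{theorem}

\begin{remark}[Comparison of Gradient and Newton Laws]
Set $e=0$ and let $\eta\to0$ in \eqref{robust}. By strong convexity, the distance to the barrier minimizer is then at most $q^{-1}\norm{\sigma(t_0)}e^{-q\gamma(t-t_0)}$. This is the estimate of \cite[Thm.~III.1]{wang} for the gradient law. Example 2 shows that the safety assertion of Theorem \ref{t_robust} is false for the Newton law.
\end{remark}

\subsection{Online Implementation}
Let $t_k=t_0+k\tau$. The explicit discretization with zero-order hold is
\begin{equation}
\begin{aligned}
y_{k+1}&=y_k-\tau\gamma\nabla_yf_u(y_k,\theta(t_k)),\\
y(t)&=y_k,\quad t\in[t_k,t_{k+1}).
\end{aligned}\label{sampled}
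\end{equation}
Besides evaluating the data, a step needs two matrix-vector products and $p$ divisions. Sampled CBF controllers usually add a margin to the constraint \cite{breeden}. Here the barrier supplies it.

\begin{theorem}\label{t_sampled}
Let Assumptions \ref{a1} and \ref{a2} hold, with $L$ as in \eqref{lip}, constant gains and $v=0$. Fix $M,\delta_*,\rho_0>0$ with $L^2M^2<8\gamma/c$. There are $\rho_*,\tau_0>0$ with the following property. Suppose that
\begin{equation}
\norm{\vartheta(t)-\vartheta(t')}\le M|t-t'|^{1/2}\quad\text{for }|t-t'|\le\delta_*, \label{class}
\end{equation}
that $x(t_0)\in\mathcal C$, and that all initial slacks are at least $\rho_0$. Then under \eqref{law}, and under \eqref{sampled} with any $\tau\le\tau_0$,
\begin{equation*}
x(t)\in\mathcal C,\quad \min_is_i(y(t),\theta(t))\ge\rho_*\quad\text{for all }t\ge t_0.
\end{equation*}
\end{theorem}

\begin{remark}[Sampling Period]
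A Lipschitz signal satisfies \eqref{class} for any $M>0$ once $\delta_*$ is small, so the theorem then applies to all gains. The uniform margin also bounds $\dot y$ in \eqref{law}. The constants $\rho_*$ and $\tau_0$ come from a compactness argument, and no formula for them is given.
\end{remark}

\section{Examples}
Both examples are analytical.

\par \emph{Example 1.} Let $\dot x=u+\vartheta$ in $\Real^n$, let $f_0=\norm{u-u_{ref}(x)}^2$ with locally Lipschitz $u_{ref}$, and let $\mathcal C$ be a polytope with nonempty interior. Use one affine $h_j$ per facet and no other constraints. Then $\Omega(\theta)=\alpha(\mathcal C-x)-\vartheta$, so Assumption \ref{a1} holds and $L=1$.

\par The law \eqref{law} with constant gains and $v=0$ is safe against all signals in the second case of Corollary \ref{c_signals} if and only if $\gamma/c>M^2/8$. Necessity follows from Theorem \ref{t_sharp}. The condition is the same for an interval and for a high-dimensional polytope with arbitrarily sharp corners. For $\vartheta=MW$, safety holds almost surely if $\gamma/c>(1+n/4)M^2$, although $\dot\vartheta$ exists nowhere and an exact prediction term cannot be formed.

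\par \emph{Example 2.} Take $n=1$, $\mathcal C=[-1,1]$, $\alpha=1$, $\mathcal V=\{0\}$ and $f_0=(u+x)^2/2$. Suppose the predictor uses $\dot x-e$ in place of $\dot x$, with a constant $e>0$. The gradient law \eqref{pc} is safe by Theorem \ref{t_robust}. The Newton law, in which $\gamma\sigma$ is replaced by $\gamma H^{-1}\sigma$, is not safe for any $\gamma,c,e>0$. From suitable admissible initial conditions it reaches the constraint in finite time. If its formula is applied beyond that time, the state leaves $\mathcal C$. The computation is in Appendix \ref{app_ex}.

\section{Conclusion}
Under strict feasibility on a compact safe set, the barrier gradient flow is safe as long as the retreat index stays below $\sqrt{8\gamma/c}$, and this constant is sharp. For bounded feasible sets and bounded H\"older signals below the threshold, growing gains give exponential convergence to the exact CBF solution. In this setting the inverse Hessian can be removed while safety and convergence are retained, as asked in \cite{wang}.

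\par Two questions remain. One is the optimal gain ratio for Brownian signals acting on general moving constraints. The other is an explicit sampling period that is valid up to the threshold.

\appendices
\section{Details of Example 2}\label{app_ex}
Let $z=u+x$. The slacks are $1\mp z$, and $f_u=F(z)=z^2/2-c^{-1}\log(1-z^2)$. Since $H=\nabla_{yx}f_u=F''$, the Newton law gives
\begin{equation*}
\dot z=e-\gamma\frac{F'}{F''}=e-\gamma\frac{z(1-z^2)\big(c(1-z^2)+2\big)}{c(1-z^2)^2+2(1+z^2)}.
\end{equation*}
The right side is smooth on $\Real$, grows at most linearly, and equals $e$ at $z=1$. Hence $\dot z\ge e/2$ on $[1-\eta,1+\eta]$ for some $\eta\in(0,1)$. If $z(t_0)\in[1-\eta,1)$, then $z$ reaches $1$ in finite time, and $z\ge1+\eta$ from some later time on. Since $\dot x=z-x$, eventually $x>1$.

\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{t_conv}}
Two lemmas are used throughout. The first is the standard consequence of Slater's condition, as in \cite{robinson}.

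\begin{lemma}\label{l1}
Let Assumption \ref{a1} hold and let $\Theta_0\subset\Theta$ be compact. There are $\rho>0$ and a bounded family $\{z_\theta\}_{\theta\in\Theta_0}$ with $s_i(z_\theta,\theta)\ge\rho$ for all $i$. For each $R$ there is $C$ such that:
\begin{enumerate}
\item $\ex_R(\theta,\theta')\le C\norm{\theta-\theta'}$ on $\Theta_0$.
\item If $\theta\in\Theta_0$, $y\in\Omega(\theta)$, $\norm y\le R$ and $0\le w\le1/C$, then some point within distance $Cw$ of $y$ lies in $\Omega(\theta')$ for all $\theta'\in\Theta_0$ with $\norm{\theta'-\theta}\le w$.
\end{enumerate}
\end{lemma}
\par\emph{Proof.} A strictly feasible point remains so for nearby parameters. A finite cover of $\Theta_0$ therefore gives $\rho$ and $z_\theta$. Let $K>0$ be a Lipschitz constant of all $s_i(y,\cdot)$ on $\Theta_0$, valid for $y$ in a ball containing all $z_\theta$ and all points of norm at most $R$. If $\eta=Kw/\rho\le1$, the point $(1-\eta)y+\eta z_\theta$ has slacks at least $Kw$ at $\theta$, hence nonnegative slacks at $\theta'$. This proves 2), and 1) for close parameters. For the other parameters, 1) follows from $z_{\theta'}\in\Omega(\theta')$. \hfill$\square$

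\begin{lemma}\label{l2}
Let $y$ be strictly feasible at $\theta$, and let $G=G(y,\theta)$. Then
\begin{equation}
G^\Tran(z'-y)\le p\quad\text{for all }z'\in\Omega(\theta). \label{i0}
\end{equation}
If all slacks of $z$ are at least $\rho>0$ and $D=\sum_is_i(z,\theta)/s_i(y,\theta)$, then
\begin{gather}
G^\Tran(y-z)=D-p, \label{i1}\\
\sum_i\frac1{s_i(y,\theta)}\le\frac D\rho,\quad\norm G\le\frac D\rho\max_i\norm{a_i}, \label{i2}\\
y+(y-z)/D\in\Omega(\theta). \label{i3}
\end{gather}
\end{lemma}
\par\emph{Proof.} The identity $a_i^\Tran(y-z)=s_i(z)-s_i(y)$ gives \eqref{i1}, and the same identity for $z'$ gives \eqref{i0}. The bounds \eqref{i2} follow from $s_i(z)\ge\rho$. The $i$th slack of the point in \eqref{i3} is $s_i(y)-(s_i(z)-s_i(y))/D$. It is nonnegative because $D\ge s_i(z)/s_i(y)$. \hfill$\square$

\par\emph{Proof of Theorem \ref{t_conv}.} The variational inequality for \eqref{program} and Lemma \ref{l1} give
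\begin{equation}
\nabla_yf_0(y^*(\theta),\theta)^\Tran(y-y^*(\theta))\ge-C\norm{\theta-\theta'} \label{vi}
\end{equation}
for $\theta,\theta'\in\Theta$ and $y\in\Omega(\theta')$. Take $y=y^*(\theta')$, exchange $\theta$ and $\theta'$, and add the two inequalities. Strong convexity and the Lipschitz property of $\nabla_yf_0$ yield
\begin{equation}
\norm{y^*(\theta)-y^*(\theta')}^2\le C\norm{\theta-\theta'}. \label{holder}
\end{equation}

Both $x$ and $\dot x$ are bounded independently of the gains. Hence $\theta(t)$ is $\beta$-H\"older with a constant $M'$ independent of the gains. In both cases of the theorem the gains are nondecreasing. Consider a window $[t_1,t_2]\subset[t_0,T)$ with $\Gamma\triangleq q\int_{t_1}^{t_2}\gamma\,dt\le1$, and put $\gamma_1=\gamma(t_1)$, $c_1=c(t_1)$. The claim is that
\begin{equation}
E(t_2)\le e^{-\Gamma}E(t_1)+C\big(\gamma_1^{-\beta/2}+c_1^{-1/2}\big). \label{window}
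\end{equation}
On the window, $\norm{\theta(t)-\theta(t_1)}\le w\triangleq M'(q\gamma_1)^{-\beta}$. Since $E\le2R_0$, the claim is trivial when $\gamma_1$ is below a fixed constant. Assume therefore that $\gamma_1\ge1$ and that $w\le1$ is small enough for part 2) of Lemma \ref{l1}.

That lemma gives a point $z$ within $Cw$ of $y^*(\theta(t_1))$ that is feasible throughout the window. By \eqref{vi} and the Lipschitz property, $\nabla_yf_0(z,\theta(t))^\Tran(y(t)-z)\ge-Cw$. With $X=\norm{y-z}$, strong convexity and \eqref{i0} give
\begin{equation*}
\frac12\frac d{dt}X^2\le-q\gamma X^2+\gamma\Big(Cw+\frac p{c_1}\Big)+\bar vX.
\end{equation*}
Put $X_0=\sqrt{(Cw+p/c_1)/q}+\bar v/(q\gamma_1)$. Whenever $X\ge X_0$, one has $\dot X\le-q\gamma(X-X_0)$. Thus $X(t_2)\le e^{-\Gamma}X(t_1)+X_0$. Together with \eqref{holder}, this proves \eqref{window}.

Split $[t_0,t]$ into $N$ windows with $\Gamma=1$ and a last window with $\Gamma<1$. For constant gains, iterating \eqref{window} and summing a geometric series gives \eqref{conv}. For exponential gains, $\gamma=\gamma_0+rk/q$ at the start of window $k=0,\dots,N$, and $c$ is proportional to $\gamma$. Therefore
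\begin{align*}
E(t)&\le e^{-N}E(t_0)+C\sum_{k=0}^Ne^{-(N-k)}(1+k)^{-\beta/2}\\
&\le C(1+N)^{-\beta/2}\le C\gamma(t)^{-\beta/2},
\end{align*}
where $C$ may now depend on $\gamma_0,c_0,r$. \hfill$\square$

\subsection{Proof of Theorem \ref{t_safe}}
\par\emph{Proof.} Let $T<\infty$ be a breakdown time. The excess will be bounded below by the sum of two distances along one fixed normal. The first is the distance the input still travels before $T$, and it grows with the barrier force. The second is the room left between the input and the boundary, and it is at least of the order of the reciprocal of that force. A logarithmic average allows the two to be compared.

\par\emph{Step 1: the solution has a limit.} A partition of unity and convexity give a smooth map $\zeta$, defined near $\mathcal C$, with $\zeta(x)\in\operatorname{int}\Omega(x,\vartheta(T))$ for all $x\in\mathcal C$. By compactness, $\zeta(x(t))\in\Omega(\theta(t))$ for $t$ near $T$. Use \eqref{i0}, the monotonicity of $\nabla_yf_0$, and $\norm{\dot x}\le C(1+\norm y)$ to get
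\begin{equation*}
\frac d{dt}\norm{y-\zeta(x)}^2\le C\big(1+\norm{y-\zeta(x)}^2\big).
\end{equation*}
Hence $y$ is bounded on $[t_0,T)$, and $x$ is Lipschitz with a limit $x_T\in\mathcal C$.

Put $\Omega_T=\Omega(x_T,\vartheta(T))$ and $z=\zeta(x_T)$. Choose $\delta_0>0$ such that $z$ is strictly feasible, with a uniform margin, on $[T-\delta_0,T]$. Let $D(t)$ be the quantity of Lemma \ref{l2} for $y(t)$ and $z$. Write $\dot y=-\mu G+w$, where $w$ is bounded. By \eqref{i1},
\begin{equation}
\frac12\frac d{dt}\norm{y-z}^2=-\mu(D-p)+w^\Tran(y-z). \label{bv}
\end{equation}
Thus $D$ is integrable up to $T$, and so is $\norm G$ by \eqref{i2}. This is the interior-point estimate familiar from sweeping processes \cite{marques}. It follows that $y(t)$ has a limit $y_T\in\Omega_T$.

The point $y_T$ is on the boundary of $\Omega_T$, since otherwise the solution could be continued. Moreover $D(t)\to\infty$. Indeed, $D$ is bounded away from zero. If $D\to D_\infty<\infty$ along a sequence, then \eqref{i3} gives $y_T+(y_T-z)/D_\infty\in\Omega_T$. As $z$ is interior, $y_T$ would be interior too.

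\par\emph{Step 2: a weighted average of the force.} From now on, $y,G,D,\mu$ are evaluated at time $T-\delta$ with $0<\delta\le\delta_0$, and $O(1)$ denotes terms bounded as $\epsilon\downarrow0$. For $0<\epsilon<\delta_0$ define
\begin{gather*}
k_\epsilon(\delta)=\max(\delta,\epsilon)^{-1/2}-\delta_0^{-1/2}\ge0,\\
F_\epsilon=\int_0^{\delta_0}\mu Gk_\epsilon\,d\delta,\quad I_\epsilon=\int_0^{\delta_0}\mu Dk_\epsilon\,d\delta.
\end{gather*}
Integrating the dynamics gives $y-y_T=\int_0^\delta\mu G\,d\delta'+O(\delta)$. By Fubini's theorem and the integrability of $D$,
\begin{gather}
\int_\epsilon^{\delta_0}\frac{y-y_T}{\delta^{3/2}}\,d\delta=2F_\epsilon+O(1), \label{fubini}\\
I_\epsilon\ge\int_\epsilon^{\delta_0}\frac{\mu D}{\delta^{1/2}}\,d\delta-O(1). \label{mass}
\end{gather}

\par\emph{Step 3: choice of a normal.} Given any sequence $\epsilon\downarrow0$, there are a subsequence and a unit outer normal $\nu$ of $\Omega_T$ at $y_T$ such that, for each fixed $\eta\in(0,1)$,
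\begin{equation}
\nu^\Tran F_\epsilon\ge(1-\eta)\frac{I_\epsilon}\ell-O(1),\quad\ell\triangleq\nu^\Tran(y_T-z). \label{normal}
\end{equation}
Here $\ell>0$ because $z$ is interior.

To prove this, note that $I_\epsilon$ is monotone and that $\norm{F_\epsilon}\le CI_\epsilon$ by \eqref{i2}. If $I_\epsilon$ is bounded, any unit outer normal works. Otherwise $I_\epsilon\to\infty$. The probability measures $\mu Dk_\epsilon\,d\delta/I_\epsilon$ then give vanishing mass to each interval $[\delta_1,\delta_0]$ with $\delta_1>0$. The vector $F_\epsilon/I_\epsilon$ is the mean of the bounded function $G/D$ under these measures. Pass to a subsequence along which it converges to a vector $P$.

As $\delta\to0$, one has $D\to\infty$ and $y\to y_T$. Hence $(G/D)^\Tran(y_T-z)\to1$ by \eqref{i1}, and $P^\Tran(y_T-z)=1$. Any $z'\in\operatorname{int}\Omega_T$ is feasible for small $\delta$, so \eqref{i0} gives $\limsup_{\delta\to0}(G/D)^\Tran(z'-y_T)\le0$. Thus $P^\Tran(z'-y_T)\le0$, and by closure this holds on all of $\Omega_T$. Therefore $\nu=P/\norm P$ is a unit outer normal with $\ell=1/\norm P$, and $\nu^\Tran F_\epsilon/I_\epsilon\to1/\ell$. This proves \eqref{normal}.

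\par\emph{Step 4: lower bound for the excess.} By \eqref{i3}, the bounded points $y+(y-z)/D$ belong to $\Omega(\theta(T-\delta))$. Since $x$ is Lipschitz, Lemma \ref{l1} places them within $C\delta$ of points $\tilde y\in\Omega(x_T,\vartheta(T-\delta))$. Fix $R$ with $\norm{\tilde y}\le R$ for all $\delta\le\delta_0$, and write $\mathcal E=\mathcal E_{x_T,R}$. Choose a sequence $\epsilon\downarrow0$ that realizes the lower limit in \eqref{index} for $(x_T,R)$, and apply Step 3 to it. Because $\nu$ is a unit outer normal,
\begin{align*}
\mathcal E(\delta)&\ge\nu^\Tran(\tilde y-y_T)\\
&\ge\nu^\Tran(y-y_T)+\frac{\nu^\Tran(y-z)}D-C\delta.
\end{align*}
Let $\mu_T=\gamma(T)/c(T)$. For small $\delta$, one has $\mu\,\nu^\Tran(y-z)\ge(1-\eta)\mu_T\ell$. Integrate against $\delta^{-3/2}$ and use \eqref{fubini}, \eqref{normal} and \eqref{mass}:
\begin{align*}
&\int_\epsilon^{\delta_0}\frac{\mathcal E(\delta)}{\delta^{3/2}}\,d\delta\\
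&\quad\ge(1-\eta)\int_\epsilon^{\delta_0}\Big(\frac{2\mu D}{\ell\,\delta^{1/2}}+\frac{\ell\mu_T}{\mu D\,\delta^{3/2}}\Big)d\delta-O(1)\\
&\quad\ge(1-\eta)\sqrt{8\mu_T}\,\log(\delta_0/\epsilon)-O(1).
\end{align*}
The last line uses $a+b\ge2\sqrt{ab}$. Divide by $\log(1/\epsilon)$, pass to the limit along the subsequence, and let $\eta\downarrow0$. This gives \eqref{threshold}. \hfill$\square$

\subsection{Proof of Corollary \ref{c_signals}}
\par\emph{Proof.} In case 1), Lemma \ref{l1} gives $\mathcal E_{x,R}(\delta)=o(\sqrt\delta)$ for each $x$ and $R$, so $\kappa=0$. Signals with $\dot\vartheta\in L^2_{\rm loc}$ belong to this case by the Cauchy--Schwarz inequality. In case 2), $\kappa\le LM$. For case 3), it suffices to show that almost surely $\kappa(T)\le LM\sqrt{8+2k}$ for all $T$ simultaneously.

Extend $W$ to a two-sided Brownian motion. For fixed $T$, the process $U(r)=e^{-r/2}\big(W(T)-W(T-e^r)\big)$ is a stationary Ornstein--Uhlenbeck process. It has standard normal marginals and satisfies $dU=-\frac12U\,dr+dB$ for a Brownian motion $B$. For an integer $N\ge1$, let $Q=\int_{-N}^0\norm U^2dr$. It\^o's formula for $\norm U^2$ gives
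\begin{multline*}
\frac12\int_{-N}^0U^\Tran dB-\frac Q8\\
=\frac Q8-\frac{kN}4+\frac{\norm{U(0)}^2-\norm{U(-N)}^2}4.
\end{multline*}
The exponential of the left side is the terminal value of a positive local martingale started at $1$. Its conditional expectation given $U(-N)$ is therefore at most $1$. Hence
\begin{equation*}
\mathbb E\,e^{Q/8}\le e^{kN/4}\,\mathbb E\,e^{\norm{U(-N)}^2/4}=2^{k/2}e^{kN/4}.
\end{equation*}

Fix $a>8+2k$ and a bounded time interval. The probability that $Q>aN$ for some $T\in e^{-N}\mathbb Z$ in this interval is at most $Ce^{N(1+k/4-a/8)}$, which is summable in $N$. By the Borel--Cantelli lemma and the Cauchy--Schwarz inequality, almost surely, for all large $N$ and all these grid points,
\begin{equation*}
\int_{e^{-N}}^1\frac{\norm{W(T)-W(T-\delta)}}{\delta^{3/2}}\,d\delta=\int_{-N}^0\norm U\,dr\le\sqrt a\,N.
\end{equation*}
By L\'evy's modulus of continuity \cite{revuz}, the increments of $W$ over lags at most $e^{-N}$ are almost surely $O(\sqrt Ne^{-N/2})$, uniformly on bounded intervals. Replacing an arbitrary $T$ by a neighboring grid point therefore changes the integral by $O(\sqrt N)$. Divide by $N$, and take countably many intervals and values $a\downarrow8+2k$. The bound on $\kappa$ follows from \eqref{lip}. \hfill$\square$

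\subsection{Proof of Theorem \ref{t_sharp}}
\par\emph{Proof.} The idea is to prescribe $y+\vartheta$ and then read off $\vartheta$. Write $\bar s_i(z,x)=b_i(x)-a_i(x)^\Tran z$, $x_0=x(t_0)$ and $z_0=y(t_0)+\vartheta(t_0)$. After relabeling, there is $z_1$ with $\bar s_1(z_1,x_0)=0$ and all other slacks positive. Strict feasibility implies $a_1(x_0)\ne0$. For $x$ near $x_0$, let $\nu(x)=a_1(x)/\norm{a_1(x)}$, and let $\pi(x)$ be the projection of $z_1$ onto the hyperplane $\bar s_1(\cdot,x)=0$.

Take $T>t_0$ close to $t_0$ and put $\delta=T-t$. Let $\chi:[t_0,T]\to[0,1]$ be smooth, with $\chi(t_0)=0$ and $\chi=1$ near $T$. Define
\begin{equation*}
\zeta(t,x)=(1-\chi(t))z_0+\chi(t)\big(\pi(x)-\sqrt{2\mu\delta}\,\nu(x)\big).
\end{equation*}
For $x$ in a fixed small ball around $x_0$, one has $\bar s_1(\zeta,x)\ge\sqrt\delta/C$ and $\bar s_i(\zeta,x)\ge1/C$ for $i\ne1$. Here $C$ does not depend on $T$ or $\chi$. From the given initial condition, solve
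\begin{align*}
\dot x&=f(x)+g(x)\zeta,\\
\dot y&=-\gamma\nabla_yf_0\big(y,(x,\zeta-y)\big)-\mu\sum_i\frac{a_i(x)}{\bar s_i(\zeta,x)}.
\end{align*}
In a fixed neighborhood of the initial point, the right sides are bounded by $C$ and $C/\sqrt\delta$, respectively. If $T-t_0$ is small, the solution thus stays in that neighborhood and extends continuously to $T$.

Set $\vartheta=\zeta-y$ on $[t_0,T]$ and keep it constant afterward. Then $(x,y)$ solves the closed loop on $[t_0,T)$ and its first slack tends to zero, so $T$ is a breakdown time. Since $\Vert\dot\vartheta\Vert=O(\delta^{-1/2})$, the signal is $1/2$-H\"older, and it is locally Lipschitz away from $T$. With $\nu_T=\nu(x(T))$, one has near $T$
\begin{align*}
\dot y&=-\sqrt{\mu/(2\delta)}\,\nu_T+O(1),\\
y(T-\delta)-y(T)&=\sqrt{2\mu\delta}\,\nu_T+O(\delta),\\
\vartheta(T-\delta)-\vartheta(T)&=-\sqrt{8\mu\delta}\,\nu_T+O(\delta).
\end{align*}
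As $L=1$, this gives $\kappa(T)\le\sqrt{8\mu}$. Theorem \ref{t_safe} gives equality. \hfill$\square$

\subsection{Proof of Corollary \ref{c_sc}}
\par\emph{Proof.} Let $\phi$ be a $p$-self-concordant barrier of $\Omega$, let $y$ be interior, and put $\norm d_y^2=d^\Tran\nabla^2\phi(y)d$. Three standard facts are used \cite[Ch.~4]{nesterov}. First, \eqref{i0} holds. Second, $y+d\in\Omega$ if $\norm d_y\le1$. Third, if $y+d$ is interior, then
\begin{equation*}
\big(\nabla\phi(y+d)-\nabla\phi(y)\big)^\Tran d\ge\frac{\norm d_y^2}{1+\norm d_y}\ge\norm d_y-1.
\end{equation*}

Suppose the ball of radius $\rho$ around $z$ lies in $\Omega$, and redefine $D=G^\Tran(y-z)+2p+2$. Then $D\ge p+2$, and \eqref{i1} holds with $2p+2$ in place of $p$. Applying \eqref{i0} to the ball gives $\rho\norm G\le D$. For $d=(z-y)/2$, applying \eqref{i0} at $y+d$ gives $\nabla\phi(y+d)^\Tran d\le p$. The third fact then gives $\norm{z-y}_y\le D$, and the second gives \eqref{i3}.

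The proof of Theorem \ref{t_safe} uses the barrier only through these properties. It uses the sets only through convexity, the closed graph, the persistence of interior points, and part 1) of Lemma \ref{l1}, all of which are assumed here. That proof and the proof of Corollary \ref{c_signals} therefore apply. \hfill$\square$

\subsection{Proof of Theorem \ref{t_robust}}
\par\emph{Proof.} On the maximal interval, $\theta\in\Theta$ and $\norm y\le R_0$. Apply \eqref{i1} and \eqref{i2} with $z=z_\theta$ and $G=c(\sigma-\nabla_yf_0)$ to obtain
\begin{equation}
\sum_i1/s_i\le C(1+\norm\sigma). \label{slack}
\end{equation}
Along \eqref{pc}, $\dot\sigma=-\gamma H\sigma+\nabla_{y\theta}f_u\,e$, where
\begin{align*}
H&=\nabla_{yy}f_0+\frac1c\sum_i\frac{a_ia_i^\Tran}{s_i^2},\\
\nabla_{y\theta}f_u\,e&=\nabla_{y\theta}f_0\,e+\frac1c\sum_i\Big(\frac{\partial_\theta a_i\,e}{s_i}-\frac{a_i\,\partial_\theta s_i\,e}{s_i^2}\Big).
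\end{align*}
The first formula gives $q\norm\sigma^2\le\norm\sigma_H^2$ and $|a_i^\Tran\sigma|/s_i\le\sqrt c\norm\sigma_H$. The second formula and \eqref{slack} then give
\begin{equation*}
|\sigma^\Tran\nabla_{y\theta}f_u\,e|\le C\norm\sigma_H\norm e(1+\norm\sigma).
\end{equation*}
Consequently,
\begin{equation*}
\frac d{dt}\norm\sigma^2\le-2\gamma\norm\sigma_H^2+2C\norm\sigma_H\norm e(1+\norm\sigma),
\end{equation*}
and Young's inequality yields \eqref{robust}. Since $e\in L^2_{\rm loc}$, Gronwall's inequality bounds $\sigma$ on finite intervals. By \eqref{slack}, the slacks stay bounded away from zero there. The solution thus remains in a compact subset of the strictly feasible region and can be continued for all time. \hfill$\square$

\subsection{Proof of Theorem \ref{t_sampled}}
\par\emph{Proof.} By Corollary \ref{c_signals}, all continuous-time solutions considered here exist for all time.

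\par\emph{Step 1: a fixed margin recurs.} The speed of $x$ is uniformly bounded and \eqref{class} holds. Hence there is $\Delta>0$ such that, for every solution and every time $t'$, the point $z_{\theta(t')}$ of Lemma \ref{l1} has slacks at least $\rho/2$ on $[t',t'+\Delta]$. Integrating \eqref{bv} with this point bounds $\int_{t'}^{t'+\Delta}D\,dt$ uniformly. By \eqref{i2}, there is a uniform $\rho_1\in(0,\rho_0]$ such that all slacks are at least $2\rho_1$ at some time $t''\in[t'+\Delta/2,t'+\Delta]$.

\par\emph{Step 2: margin on one window.} Consider all triples $(x(0),y(0),\vartheta)$ such that $x(0)\in\mathcal C$, the signal $\vartheta:[0,\Delta]\to\mathcal V$ satisfies \eqref{class}, and the initial slacks are at least $\rho_1$. By the Arzel\`a--Ascoli theorem, they form a compact set when signals carry the uniform norm. Extending the signal as a constant, Corollary \ref{c_signals} shows that each triple gives a strictly feasible solution on $[0,\Delta]$. The vector field is locally Lipschitz in $(x,y,\vartheta)$, so the solution depends continuously on the triple. Its least slack on $[0,\Delta]$ is therefore bounded below by a uniform constant $2\rho_*>0$. Restarting at the times $t''$ of Step 1 proves the assertion for \eqref{law}.

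\par\emph{Step 3: sampling.} Let $\mathcal K$ be the compact set of $(x,y,\vartheta)$ with $\operatorname{dist}(x,\mathcal C)\le1$, $\norm y\le R_0+1$, $\vartheta\in\mathcal V$, and all slacks at least $\rho_*$. Extend the closed-loop vector field from $\mathcal K$ to a bounded and globally Lipschitz field.

Suppose that at a sampling instant $t'$ the state is in $\mathcal C$ and the slacks are at least $\rho_1$. Start the sampled and the continuous-time solutions of the extended field from this point. The latter solves the original equations on $[t',t'+\Delta]$ by Step 2. Holding the arguments of the field for one period changes its value by at most $C(\tau+M\sqrt\tau)$ when $\tau\le\delta_*$. By Gronwall's inequality, the two solutions differ by at most $C\sqrt\tau$ on $[t',t'+\Delta]$, with a uniform $C$.

For $\tau$ below a uniform $\tau_0\le\Delta/4$, the sampled solution thus stays in $\mathcal K$ and solves \eqref{plant}, \eqref{sampled}. Its slacks are at least $\rho_*$ throughout the window, so $x$ stays in $\mathcal C$ by \eqref{cbf}. At the last sampling instant not after $t''$, its slacks are at least $2\rho_1-C\sqrt\tau\ge\rho_1$. This instant is at least $\Delta/4$ later than $t'$, and induction completes the proof. \hfill$\square$

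\end{document}
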